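# M-Best-Diverse Labelings for Submodular Energies: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the joint inference of $M$ diverse low-energy labelings of a graphical model. Kirillov, Schlesinger, Vetrov, Rother and Savchynskyy stated that, for a submodular energy and a suitable diversity measure, a penalty on unordered labelings makes this problem submodular while preserving optimality. In this work we give a short, self-contained proof of their theorem, with the same hypotheses and the same penalty. Optimality follows from a single exchange, and submodularity from sorting the centre of a unit square. The argument gives an explicit penalty weight. It also repairs the original proof, which rests on a lemma that is false as stated.

## 1 Introduction

Many applications of graphical models call for several labelings that have low energy and differ from each other. These can be computed one after another [2], or jointly, by minimizing the total energy minus a reward for diversity [6]. The reward usually destroys submodularity. The main result of Kirillov et al. [7, Theorem 2] is that submodularity can be restored, at no loss of optimality, by penalizing tuples of labelings that are not ordered.

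The proof in [7] has two parts. The first runs bubble sort on an optimal tuple. The second divides all pairs of label vectors into three classes and settles the last class by asserting a strict inequality for the penalty. We replace both parts.

**Our contributions.**

- We obtain an ordered solution without a sorting algorithm: the lexicographically first minimizer is already ordered.
- We prove submodularity by asking only whether two labels are equal. If they are, the penalty dominates. If they are not, one permutation orders all four corners of the relevant unit square, and the hypothesis on the diversity measure applies directly.
- We show that the range of the node diversity measure is a sufficient penalty weight. For the Hamming distance the exact threshold is $1$.
- We give a counterexample to the strict inequality used in [7], and to Lemma 2 of [7] as stated.

**Related work.** The theorem, the penalty and the exchange of two labelings for their minimum and maximum are due to [7]. We know of no other proof of the general statement. The follow-up [8] treats binary labels and concave diversity measures by parametric minimization.

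*Diverse solutions in distributive lattices* were studied by de Berg et al. [3], who order a tuple by a double loop of exchanges. They treat particular measures and stay inside the lattice of ordered tuples, so no penalty arises. Iwamasa et al. [5] reduce problems of this kind to network flow.

*Submodular functions on a sublattice* have general finite extensions [9, 10]. These redefine the function outside the sublattice and thus produce an energy different from that of [7].

Two of our tools are standard. Choosing an extremal optimum instead of iterating an exchange is the usual device of uncrossing arguments. The local test for submodularity is classical [11], see also [1, Section 2], and we include its usual telescoping proof (cf. [4]). The step we believe to be new is the treatment of the unit square in Lemma 2.

**Organization of the paper.** Section 2 defines the problem and Section 3 states the results. Section 4 compares them with [7] on two examples, and Section 5 concludes. The proofs are in the supplementary material at the end and rely on no outside result.

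## 2 Preliminaries

**Energy minimization.** Let $\mathcal V$ be a finite set of nodes. Each node $v$ has a finite, totally ordered label set $L_v$, identified with an interval of integers. A *labeling* is an element of $L_{\mathcal V}=\prod_v L_v$. Its *energy* is a sum $E(\boldsymbol y)=\sum_{f\in\mathcal F}\theta_f(y_f)$ of real *potentials* over subsets $f\subseteq\mathcal V$ of any size.

**Joint diverse labelings.** Write $\{\boldsymbol y\}=(\boldsymbol y^1,\dots,\boldsymbol y^M)$ for a tuple of labelings and $\{\boldsymbol y\}_v=(y^1_v,\dots,y^M_v)$ for its labels at $v$. Given $\lambda>0$ and *node diversity measures* $\Delta_v\colon (L_v)^M\to\mathbb R$, the *$M$-best-diverse problem* is to minimize

$$E^M(\{\boldsymbol y\})=\sum_{i=1}^M E(\boldsymbol y^i)-\lambda\sum_{v\in\mathcal V}\Delta_v(\{\boldsymbol y\}_v).\tag{1}$$

**Ordering penalty.** A vector $x$ is *ordered* if $x^1\le\dots\le x^M$. A tuple is ordered if every $\{\boldsymbol y\}_v$ is. The penalty of [7] is

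$$P(x)=\sum_{i<j}\varphi(x^i-x^j),\qquad \varphi(t)=3^{\max(0,t)}-1=\max(0,\,3^t-1).\tag{2}$$

The function $\varphi$ is convex. The penalty is zero on ordered vectors and positive on all others. For a weight $C>0$, the *ordering enforcing energy* is

$$\hat E^M(\{\boldsymbol y\})=E^M(\{\boldsymbol y\})+\lambda C\sum_{v\in\mathcal V}P(\{\boldsymbol y\}_v).\tag{3}$$

Up to an additive constant, this is energy (12) of [7] with the finite measure (15) of [7]. We also allow $C=\infty$, with $\infty\cdot0=0$, which gives the hard constraint (11) of [7].

## 3 Diverse Labelings for Submodular Energies

**Submodularity.** Let $\wedge$ and $\vee$ denote the coordinate-wise minimum and maximum. A function $g$ is *submodular* if for all $y,z$

$$g(y)+g(z)\ge g(y\wedge z)+g(y\vee z).\tag{4}$$

Let $L$ be an interval of integers and $e_i$ the $i$-th unit vector. A *unit square* $Q$ consists of four points $x,\ x+e_i,\ x+e_j,\ x+e_i+e_j$ of $(L)^M$, where $i\ne j$. Put

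$$\delta g(Q)=g(x+e_i)+g(x+e_j)-g(x)-g(x+e_i+e_j).$$

**Lemma 1** (classical)**.** *A function $g\colon(L)^M\to\mathbb R$ is submodular if $\delta g(Q)\ge0$ for every unit square $Q$.*

**Ordered solutions.** The hypotheses of [7, Theorem 2] are the following.

- **(A)** $E$ is submodular.
- **(B)** Each $\Delta_v$ is invariant under permutations of its $M$ arguments.
- **(C)** Each $\Delta_v$ satisfies $\Delta_v(y)+\Delta_v(z)\le\Delta_v(y\wedge z)+\Delta_v(y\vee z)$ for all *ordered* $y,z\in(L_v)^M$.

Fix an order of the nodes, and read a tuple as a word: first the labels of $\boldsymbol y^1$, then those of $\boldsymbol y^2$, and so on. This singles out an ordered minimizer, whose existence is [7, Theorem 1].

**Theorem 1.** *Under (A) and (B), the lexicographically first minimizer of $E^M$ is ordered.*

**Submodular formulation.** Condition (C) concerns ordered vectors only. Together with (B), however, it controls every unit square with $x^i\ne x^j$. On the remaining squares $\delta P=2$. This leads to

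**Lemma 2.** *Under (B) and (C), the function $CP-\Delta_v$ is submodular whenever $C\ge\max\Delta_v-\min\Delta_v$.*

Combining the two statements gives Theorem 2 of [7], with its "sufficiently big" weight made explicit.

**Theorem 2.** *Assume (A), (B) and (C). Let $0<C\le\infty$ satisfy $C\ge\max\Delta_v-\min\Delta_v$ for all $v$. Then:*

1. *the minimizers of $\hat E^M$ are exactly the ordered minimizers of $E^M$;*
2. *$\hat E^M$ is submodular;*
3. *if all non-unary potentials of $E$ are submodular, so are all non-unary potentials of $\hat E^M$.*

## 4 Evaluation on examples

This section is not needed for the proof of Theorem 2.

### 4.1 The gap in the original argument

The proof of [7, Lemma 2] asserts that $P$ satisfies (4) strictly whenever $y,z$ are incomparable and not both ordered. Take $M=3$, labels $\{0,1,2\}$, and the following unit square.

| | $y$ | $z$ | $y\wedge z$ | $y\vee z$ |
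|---|---|---|---|---|
| vector | $(1,1,0)$ | $(0,2,0)$ | $(0,1,0)$ | $(1,2,0)$ |
| $P$ | $4$ | $8$ | $2$ | $10$ |

Since $4+8=2+10$, the assertion fails, and no weight $C$ helps on this square.

The lemma itself assumes (C) but not (B), and it fails too. Let $\Delta_v$ be $1$ at $(1,1,0)$ and $0$ elsewhere. It vanishes on ordered vectors, which are closed under $\wedge$ and $\vee$, so (C) holds. Yet $\delta(CP-\Delta_v)=-1$ on this square for every finite $C$.

A correct proof for finite $C$ must therefore use (B) for submodularity as well as for ordering. Here our proof moves the third coordinate to the front. The corners become $(0,1,1)$, $(0,0,2)$, $(0,0,1)$ and $(0,1,2)$, all of which are ordered.

### 4.2 Hamming distance

Let $\Delta_v(x)$ count the pairs $i<j$ with $x^i\ne x^j$, where $M\ge2$ and $|L_v|\ge2$. On a unit square, $\delta\Delta_v$ is $2$ if $x^i=x^j$, is $-1$ if $|x^i-x^j|=1$, and is $0$ otherwise. By Lemma 1 and formula (5) below, $CP-\Delta_v$ is submodular exactly when $C\ge1$. Under (A) the same holds for $\hat E^M$, because no term $E(\boldsymbol y^k)$ depends on both $y^i_v$ and $y^j_v$.

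In particular, the sample choice $C\ge\max E^M$ mentioned in [7] is not always big enough. For $M=2$ and $E\equiv\frac14$ it allows $C=\frac12$.

For binary labels and $C=1$, the pair $i<j$ contributes exactly $x^i-x^j$ to $P-\Delta_v$. Hence

$$\hat E^M(\{\boldsymbol y\})=\sum_{m=1}^M\Big[E(\boldsymbol y^m)+\lambda(M-2m+1)\sum_{v}y^m_v\Big].$$

At the threshold, (3) thus splits into the $M$ independent problems found in [8, Theorem 2 and Corollary 1].

## 5 Conclusions

We have proved the theorem of [7] for any number of labels, potentials of any order, and both the finite and the infinite penalty. One exchange replaces the sorting procedure, and one test for equality replaces the classification of arbitrary pairs of vectors. The proof also shows that submodularity needs the penalty only where two labels coincide.

## References

[1] F. Bach. Submodular functions: from discrete to continuous domains. arXiv:1511.00394, 2015.

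[2] D. Batra, P. Yadollahpour, A. Guzman-Rivera, G. Shakhnarovich. Diverse M-best solutions in Markov random fields. ECCV, 2012.

[3] M. de Berg, A. López Martínez, F. Spieksma. Finding diverse solutions in combinatorial problems with a distributive lattice structure. arXiv:2504.02369, 2025.

[4] H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. arXiv:1405.4960, 2014.

[5] Y. Iwamasa, T. Matsuda, S. Morihira, H. Sumita. A general framework for finding diverse solutions via network flow and its applications. arXiv:2504.17633, 2025.

[6] A. Kirillov, B. Savchynskyy, D. Schlesinger, D. Vetrov, C. Rother. Inferring M-best diverse labelings in a single one. ICCV, 2015.

[7] A. Kirillov, D. Schlesinger, D. Vetrov, C. Rother, B. Savchynskyy. M-best-diverse labelings for submodular energies and beyond. NIPS, 2015, with supplementary material.

[8] A. Kirillov, A. Shekhovtsov, C. Rother, B. Savchynskyy. Joint M-best-diverse labelings as a parametric submodular minimization. NIPS, 2016.

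[9] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combin. Theory Ser. B 80, 2000.

[10] I. Shanu. Avoiding exponential blow-up in distributive lattice submodular minimization. arXiv:2606.14764, 2026.

[11] D. M. Topkis. Minimizing a submodular function on a lattice. Operations Research 26(2):305–321, 1978.

## Supplementary Materials: Proofs

*Proof of* **Lemma 1.** Put $w=y\wedge z$. Go from $0$ to $y-w$ through points $a_0,\dots,a_p$, and from $0$ to $z-w$ through points $b_0,\dots,b_q$, adding one unit vector at each step. The two paths use disjoint sets of coordinates, so the points $w+a_r+b_s$ form a grid of unit squares between $y\wedge z$ and $y\vee z$. The sum of $\delta g$ over this grid telescopes to $g(y)+g(z)-g(y\wedge z)-g(y\vee z)$. $\square$

*Proof of* **Theorem 1.** Let $\{\boldsymbol y\}$ be the first minimizer and let $i<M$. Replace $\boldsymbol y^i,\boldsymbol y^{i+1}$ by $\boldsymbol y^i\wedge\boldsymbol y^{i+1},\ \boldsymbol y^i\vee\boldsymbol y^{i+1}$. At each node this keeps or swaps two labels, so the diversity is unchanged by (B). The total energy does not increase by (A). The new tuple is therefore a minimizer, and it would come earlier unless $\boldsymbol y^i\wedge\boldsymbol y^{i+1}=\boldsymbol y^i$. Hence $y^i_v\le y^{i+1}_v$ for all $v$. $\square$

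*Proof of* **Lemma 2.** We may assume $C$ finite, since (4) is preserved as $C\to\infty$. By Lemma 1 it suffices to show $\delta\Delta_v(Q)\le C\,\delta P(Q)$ for a unit square $Q$ with lowest corner $x$ and directions $i<j$. Put $t=x^i-x^j$. Only one term of $P$ depends on both coordinates, and the others cancel in $\delta P$. By convexity of $\varphi$,

$$\delta P(Q)=\varphi(t+1)+\varphi(t-1)-2\varphi(t)\ge0.\tag{5}$$

*If $t=0$,* then $\delta P(Q)=2$, and $\delta\Delta_v(Q)\le2(\max\Delta_v-\min\Delta_v)\le2C$.

*If $t\ne0$,* we show $\delta\Delta_v(Q)\le0$. By (B), permuting the coordinates does not change this number, so we may assume that the centre $c=x+\frac12(e_i+e_j)$ of $Q$ is ordered. Its coordinates are integers, apart from two *distinct* half-integers. Hence for each $k<M$ there is an integer $n$ with $c^k\le n\le c^{k+1}$. Every corner $u$ of $Q$ arises from $c$ by rounding coordinates up or down, so $u^k\le n\le u^{k+1}$. Thus all corners are ordered, and (C) applied to $x+e_i$ and $x+e_j$ gives $\delta\Delta_v(Q)\le0$. $\square$

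*Proof of* **Theorem 2.** By (3), $\hat E^M\ge E^M\ge\min E^M$. Both inequalities are equalities exactly at the ordered minimizers of $E^M$, and one exists by Theorem 1. This proves claim 1.

The energy $\hat E^M$ is the sum of the functions $E(\boldsymbol y^i)$ and $\lambda(CP-\Delta_v)(\{\boldsymbol y\}_v)$, which are submodular by (A) and Lemma 2. This proves claim 2. Its potentials are the copies of the $\theta_f$ and the functions $\lambda(CP-\Delta_v)$, which proves claim 3. $\square$
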